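\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dd}{\,{\rm d}}

\usepackage{typearea}
\typearea{12}

\begin{document}

\title{Inadmissibility of Affine Equivariant Predictive Densities for Multivariate Elliptical Families under the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study predictive density estimation under the squared $L^2$ Wasserstein loss when the covariance matrix is unknown.
For every elliptical family with finite second moments, every dimension $d \geq 2$ and every sample size $n>d$, we prove that all affine equivariant predictive densities are inadmissible, even if the mean is known.
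For normal models, we give improved predictive densities in closed form.
For non-elliptical families with finite Fisher information and kurtosis at most $\kappa$, we show that the plug-in density with the sample covariance matrix is dominated by its convolution with a normal density, provided that $d^2 \geq C\kappa$ and $n \geq C \kappa d$ for an absolute constant $C$.
\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$ be an independent sample from the location-scatter family
\begin{align}
p(x \mid \mu,\Sigma) = (\det \Sigma)^{-1/2} f \left( \Sigma^{-1/2}(x-\mu) \right), \label{model}
\end{align}
where $f$ is a known density on $\mathbb{R}^d$ with mean zero and covariance $I_d$, and $\Sigma$ is positive definite.
The distribution of a future observation $y$ is to be estimated by a predictive density $\hat{p}(y \mid x^n)$.
We evaluate $\hat{p}$ by the risk
\[
R((\mu,\Sigma),\hat{p}) = \E_{\mu,\Sigma} W_2(p(y \mid \mu,\Sigma),\hat{p}(y \mid x^n))^2,
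\]
where $W_2$ is the $L^2$ Wasserstein distance.
A predictive density is inadmissible if another one dominates it, that is, has a risk that is nowhere larger and somewhere smaller.
It is affine equivariant if applying an invertible map $x \mapsto Ax+b$ to the data transforms it by the same map, for all samples in an invariant set of full Lebesgue measure.
When the mean is known, we take $\mu=0$ and $b=0$.

A basic question of decision theory is whether equivariant procedures can be improved.
For a location parameter, \cite{Stein} found that they can in the normal model of dimension at least three, and \cite{Brown} showed that normality is inessential.
\cite{Komaki} and \cite{George} obtained counterparts for normal predictive densities under the Kullback--Leibler loss.
The Wasserstein loss was brought into this theory by \cite{MS}.
They reduced prediction in location and location-scale families to point estimation under quadratic loss, and thereby improved on the best equivariant predictive density in normal models.
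They left the family \eqref{model} as an open problem, noting that it leads to the loss
\begin{align}
L(\Sigma,S) = \tr \Sigma + \tr S - 2 \tr (S^{1/2} \Sigma S^{1/2})^{1/2} \label{bures}
\end{align}
for an estimate $S$ of $\Sigma$, which is the squared Bures--Wasserstein distance.

For other losses, improved estimation of $\Sigma$ is a classical subject.
\cite{JS} used the invariance of their loss under triangular matrices, while \cite{Haff} and \cite{Dey} used an unbiased estimate of the risk derived from the Wishart distribution.
\cite{Kubokawa} extended such results to models in which the whole data matrix is elliptical, so that non-normal observations are dependent.
Neither method applies directly here.
The loss \eqref{bures} is not triangular invariant, its last term does not separate $\Sigma$ from $S$, and an independent non-normal sample has no Wishart structure.
Optimal shrinkage results such as those of \cite{LW} and \cite{Donoho} are asymptotic and do not give dominance.
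We know of no earlier finite-sample inadmissibility theorem for the loss \eqref{bures} with $d \geq 2$ that covers all multiples of the sample covariance matrix, even in the normal model.

In this study, we show that Stein's phenomenon is universal for elliptical families.
If $f$ is spherically symmetric, $d \geq 2$ and $n>d$, then every affine equivariant predictive density is inadmissible (Theorem \ref{th_main}).
No smoothness, unimodality or moment beyond the second is required of $f$.
The result covers plug-in densities with multiples of the sample covariance matrix, maximum likelihood estimators and equivariant robust estimators, whenever these are well defined and nonsingular.
It is not an effect of shrinking the mean, because it also holds when the mean is known.
In that setting the condition $d \geq 2$ cannot be dropped.
For normal models, we give a closed-form improvement, which removes a fixed fraction of the risk when $d/n$ tends to a limit in $(0,1)$ and $\Sigma$ has bounded condition number.

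We also treat non-elliptical $f$, for which the Wasserstein loss has in general no closed form.
If $f$ has finite Fisher information and kurtosis at most $\kappa$, and if $d^2 \geq C\kappa$ and $n \geq C\kappa d$, then no plug-in density with a multiple of the sample covariance matrix is admissible (Theorem \ref{th_general}).
Under the same conditions on $d$ and $n$, a single ridge estimator dominates the sample covariance matrix under \eqref{bures} for all distributions with kurtosis at most $\kappa$.

Section 2 collects the inequalities that we use.
Section 3 deals with elliptical families and Section 4 with general location-scatter families.
Section 5 discusses the remaining problems.

\section{Preliminaries}
\subsection{Wasserstein distance}
Recall that $W_2(p_1,p_2)^2$ is the infimum of $\E \|X-Y\|^2$ over couplings of $X \sim p_1$ and $Y \sim p_2$.
We call the family \eqref{model} elliptical if $f(z)$ depends only on $\|z\|$.

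\begin{lemma}[\cite{Gelbrich}]\label{lem_gelbrich}
If $p_i$ has mean $\mu_i$ and covariance $\Sigma_i$ for $i=1,2$, then
\[
W_2(p_1,p_2)^2 \geq \|\mu_1-\mu_2\|^2 + L(\Sigma_1,\Sigma_2),
\]
with equality when $p_1$ and $p_2$ belong to the same elliptical family.
\end{lemma}

For positive definite $S$ and $\Sigma$, we write
\[
T = S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2}
\]
for the unique positive definite solution of $TST=\Sigma$.
Thus $L(\Sigma,S)=\tr(\Sigma+S-2ST)$.
The Cauchy--Schwarz inequality for $S^{1/2}e$ and $S^{1/2}Te$ gives
\begin{align}
e^{\top} S T e \leq (e^{\top} S e)^{1/2} (e^{\top} \Sigma e)^{1/2}, \quad e \in \mathbb{R}^d. \label{cs}
\end{align}

\begin{lemma}\label{lem_perturb}
For every symmetric matrix $G$,
\[
L(\Sigma,(I_d+G)S(I_d+G)) - L(\Sigma,S) \leq 2 \tr(GS) - 2 \tr(GST) + \tr(G^2 S).
\]
\end{lemma}
\begin{proof}
Let $X \sim {\rm N}_d(0,S)$.
Then $TX \sim {\rm N}_d(0,\Sigma)$ and $\E\|X-TX\|^2=L(\Sigma,S)$.
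By Lemma \ref{lem_gelbrich}, the first term on the left is at most $\E\|X-TX+GX\|^2$.
Expanding the square gives the result.
\end{proof}

For a density $q$, let $h(q)=-\int q \log q$ be its entropy and $J(q)=\int \nabla q \nabla q^{\top}/q$ its Fisher information matrix for location.
Let $q_s$ be the convolution of $q$ with ${\rm N}_d(0,sI_d)$.

\begin{lemma}[\cite{AGS}, Chapter 11]\label{lem_evi}
Let $p$ and $q$ have finite second moments and finite entropy, and let $J(q)$ be finite.
Then, for $s>0$,
\[
W_2(p,q_s)^2 - W_2(p,q)^2 \leq s (h(q_s)-h(p)) \leq s(h(q)-h(p)) + \frac{s^2}{2} \tr J(q).
\]
\end{lemma}

The first inequality is the evolution variational inequality for the heat flow.
The second follows from de Bruijn's identity, because convolution decreases the Fisher information.
A heat-flow inequality of this kind was used by \cite{Lee} to analyze smoothed empirical measures on manifolds.

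\subsection{Means of eigenvalues}
We denote the geometric and harmonic means of the eigenvalues of $S$ by
\[
D(S) = (\det S)^{1/d}, \quad H(S) = \frac{d}{\tr S^{-1}},
\]
and put $H(S)=0$ for singular $S$.
Let ${\rm d}e$ be the uniform probability measure on the unit sphere.
Computing the volume of $\{x : x^{\top}Sx \leq 1\}$ in polar coordinates gives
\begin{align}
\int \left( \frac{e^{\top} S e}{D(S)} \right)^{-d/2} \dd e = 1. \label{sphere}
\end{align}

The next lemma will be applied to a harmonic mean and a determinant.

\begin{lemma}\label{lem_tilt}
Let $H$ and $\Delta$ be nonnegative random variables with $0<\E H^2<\infty$ and $\E \Delta<\infty$, such that $\Delta>0$ on $\{H>0\}$.
Then, with $H \log \Delta=0$ on $\{H=0\}$,
\[
\frac{\E[H \log \Delta]}{\E H} \leq \log \E \Delta + \log \frac{\E H^2}{(\E H)^2}.
\]
\end{lemma}
\begin{proof}
Write $\log \Delta = \log(\Delta/H)+\log H$ and apply Jensen's inequality to each term under the probability measure with density $H/\E H$.
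\end{proof}

\begin{lemma}[\cite{Oliveira}]\label{lem_oliveira}
There are absolute constants $c_0,C_0>0$ with the following property.
Let $z_1,\ldots,z_N \in \mathbb{R}^k$ be independent and identically distributed, with $\E z_1z_1^{\top}=I_k$ and $\E (v^{\top}z_1)^4 \leq \kappa\|v\|^4$ for all $v$.
If $N \geq C_0 \kappa k$, then
\[
{\rm P} \left( \lambda_{\min} \Big( \sum_{i=1}^N z_iz_i^{\top} \Big) < \frac{3N}{4} \right) \leq 2 \exp(-c_0N/\kappa).
\]
\end{lemma}

\section{Elliptical family}
In this section, the family \eqref{model} is elliptical and $d \geq 2$.
The mean may be known or unknown.
We first reduce the problem to one about a single random matrix.

\begin{proposition}\label{prop_reduce}
Let $\hat{p}$ be an affine equivariant predictive density.
Its risk is either infinite everywhere or finite everywhere.
In the latter case, let $\hat{\mu}$ and $S$ be its mean and covariance.
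Then the plug-in density $p(y \mid \hat{\mu},S)$ has risk no larger than that of $\hat{p}$, and
\begin{align}
S = \Sigma^{1/2} W \Sigma^{1/2}, \label{pivot}
\end{align}
where the distribution of $W$ does not depend on $(\mu,\Sigma)$ and satisfies the following conditions:
\begin{itemize}
\item $W$ is positive definite and $\E \tr W<\infty$.
\item $OWO^{\top}$ has the same distribution as $W$ for every orthogonal matrix $O$.
\item With probability one, $W$ is not a multiple of $I_d$.
\end{itemize}
\end{proposition}
\begin{proof}
By the triangle inequality, the risk is finite if and only if the second moment of $\hat{p}$ has finite expectation.
By equivariance, this condition does not depend on the parameter.
The comparison with the plug-in density follows from Lemma \ref{lem_gelbrich}, as in the complete class results of \cite{MS}.

Let $z_i=\Sigma^{-1/2}(x_i-\mu)$ and $W=S(z^n)$.
Equivariance gives \eqref{pivot} and, since $f$ is spherically symmetric, the second condition.
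The first holds because $\hat{p}$ is a density with finite risk.
For the third, let $\mathcal{N}$ be the set of samples for which $S$ is a multiple of $I_d$.
For almost every $x^n$, the set of matrices $A$ with $(Ax_1,\ldots,Ax_n) \in \mathcal{N}$ is Lebesgue null, since $(AS(x^n)A^{\top})_{12}$ is a nonzero polynomial in $A$.
By Fubini's theorem, the preimage of $\mathcal{N}$ under some invertible $A$ is null.
Hence $\mathcal{N}$ is null.
\end{proof}

Since plug-in densities attain equality in Lemma \ref{lem_gelbrich}, it remains to improve on $S$ under the loss $L$.
We use nothing about $W$ except the three conditions above.

For $0 \leq \tau<1/2$, define
\[
t(S) = D(S)^{\tau} \int (e^{\top}Se)^{1-\tau} \dd e
\]
and
\[
\alpha = \alpha(\tau) = \E [ D(W)^{\tau} W_{11}^{1-\tau} ], \quad \beta = \beta(\tau) = \E [ D(W)^{\tau} W_{11}^{1/2-\tau} ].
\]
Both constants are positive, and they are finite because $D(W)$ and $W_{11}$ are at most $\tr W$.
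From \eqref{pivot},
\begin{align}
t(S) = t(\Sigma) D(W)^{\tau} \int (v^{\top}Wv)^{1-\tau} \, \nu_{\Sigma}({\rm d}v), \label{mixture}
\end{align}
where $\nu_{\Sigma}$ is the distribution of $v=\Sigma^{1/2}e/\|\Sigma^{1/2}e\|$ when $e$ has density proportional to $(e^{\top}\Sigma e)^{1-\tau}$.
In particular,
\[
\E t(S)=\alpha \, t(\Sigma).
\]

We will show that $S$ is improved by a contraction if $\alpha>\beta$ and by an expansion if $\alpha<\beta$.
Thus admissibility would require $\alpha(\tau)=\beta(\tau)$ for every $\tau$, which turns out to be impossible.

\begin{proposition}\label{prop_contract}
Suppose that $\alpha>\beta$.
Let $\varepsilon=1-\beta/\alpha$ and
\[
M_- = D(S)^{\tau} \int (e^{\top}Se)^{-\tau} ee^{\top} \dd e.
\]
Then $S_-=(I_d-\varepsilon M_-)S(I_d-\varepsilon M_-)$ is positive definite and, for every $\Sigma$,
\[
\E L(\Sigma,S_-) \leq \E L(\Sigma,S) - \frac{(\alpha-\beta)^2}{\alpha} t(\Sigma).
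\]
\end{proposition}
\begin{proof}
By \eqref{sphere} and Jensen's inequality, $\tr M_- \leq 1$.
Hence $I_d-\varepsilon M_-$ is invertible and $\tr(M_-^2S) \leq \tr(M_-S)=t(S)$.
From \eqref{cs} and \eqref{pivot},
\begin{align}
\E \tr(M_-ST) \leq \int \E [ D(S)^{\tau} (e^{\top}Se)^{1/2-\tau} ] (e^{\top}\Sigma e)^{1/2} \dd e = \beta \, t(\Sigma). \label{upper}
\end{align}
Lemma \ref{lem_perturb} now bounds the risk difference by $(-2\varepsilon\alpha+2\varepsilon\beta+\varepsilon^2\alpha)t(\Sigma)$, which is the stated quantity.
\end{proof}

An expansion needs a lower bound on $T$ in place of \eqref{cs}.
We obtain one for the average of $T$ over a leading block of eigenvectors of $S$, provided that the block ends at a wide spectral gap.
Since the gaps of $\Sigma$ are unknown, we average over blocks with weights that vary slowly with $S$.

Let $\ell_1 \geq \cdots \geq \ell_d$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_1,\ldots,u_d$, and let $\Pi_k=\sum_{i \leq k}u_iu_i^{\top}$.
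For $K>0$, put
\[
\xi_k = \min \{ 1, K^{-1}\log(\ell_1/\ell_k) \}, \quad \xi_{d+1}=1, \quad \pi_k(S)=\xi_{k+1}-\xi_k \quad (1 \leq k \leq d).
\]
The weights $\pi_k(S)$ are nonnegative and sum to one.
If $\pi_k(S)>0$, then $\ell_k>\exp(-K)\ell_1$ and $\Pi_k$ does not depend on the choice of eigenvectors.

\begin{lemma}\label{lem_block}
For every $B>1$ and $\eta>0$, there is $K=K(B,\eta,d)$ with the following property.
Let $\Sigma={\rm diag}(\lambda_1,\ldots,\lambda_d)$ with $\lambda_1 \geq \cdots \geq \lambda_d>0$, and let $S=\Sigma^{1/2}W\Sigma^{1/2}$ with $B^{-1}I_d \preceq W \preceq BI_d$.
Then
\[
\sum_{k=1}^d \pi_k(S) \frac{\tr(\Pi_kT)}{k} \geq \sum_{k=1}^d \pi_k(\Sigma) Y_k^{-1/2} - \eta, \quad \text{where } Y_k = \left( \det (W_{ij})_{i,j \leq k} \right)^{1/k}.
\]
\end{lemma}
\begin{proof}
Since $B^{-1}\Sigma \preceq S \preceq B\Sigma$, we have $B^{-1}\lambda_i \leq \ell_i \leq B\lambda_i$.
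We begin with a bound on $u_1^{\top}Tu_1$.
First,
\[
\sum_{i=1}^d \ell_i u_i^{\top}Tu_i = \tr(S^{1/2}\Sigma S^{1/2})^{1/2} \geq (\tr \Sigma S)^{1/2} \geq \lambda_1 W_{11}^{1/2}.
\]
Next, \eqref{cs} gives $\ell_iu_i^{\top}Tu_i \leq B^{1/2}\ell_i \leq B^{3/2}\lambda_i$.
Finally, with $r=\sum_{i \geq 2}\lambda_i/\lambda_1$, we have $\ell_1 \leq \tr S \leq \lambda_1(W_{11}+Br)$.
Therefore,
\begin{align}
u_1^{\top}Tu_1 \geq \frac{W_{11}^{1/2}-B^{3/2}r}{W_{11}+Br}. \label{top}
\end{align}

This inequality holds in every dimension, so we may apply it to the $k$th exterior powers of $\Sigma$, $S$, $W$ and $T$.
These are positive definite and satisfy the same relations $S=\Sigma^{1/2}W\Sigma^{1/2}$ and $TST=\Sigma$.
The leading eigenvector of $\wedge^kS$ is $u_1 \wedge \cdots \wedge u_k$, the first diagonal entry of $\wedge^kW$ is $Y_k^k$, and $B$ is replaced by $B^k$.
The ratio $r$ is replaced by a number $r_k \leq 2^d\lambda_{k+1}/\lambda_k$, where $\lambda_{d+1}=0$.
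Together with the arithmetic-geometric mean inequality, \eqref{top} yields
\[
\left( \frac{\tr(\Pi_kT)}{k} \right)^k \geq \det (u_i^{\top}Tu_j)_{i,j \leq k} \geq \frac{Y_k^{k/2}-B^{3k/2}r_k}{Y_k^k+B^kr_k}.
\]
As $B^{-1} \leq Y_k \leq B$, there is $g=g(B,\eta,d)>0$ such that
\[
\lambda_{k+1} \leq \exp(-g)\lambda_k \quad \Longrightarrow \quad \frac{\tr(\Pi_kT)}{k} \geq Y_k^{-1/2}-\frac{\eta}{2}.
\]
For all other $k$, we have $\pi_k(\Sigma) \leq g/K$ and $\tr(\Pi_kT) \geq 0$.
Moreover, $|\pi_k(S)-\pi_k(\Sigma)| \leq 4K^{-1}\log B$ for every $k$.
It follows that
\[
\sum_{k=1}^d \pi_k(S) \frac{\tr(\Pi_kT)}{k} \geq \sum_{k=1}^d \pi_k(\Sigma)Y_k^{-1/2} - \frac{\eta}{2} - \frac{dB^{1/2}(g+4\log B)}{K}.
\]
The last term is at most $\eta/2$ for large $K$.
\end{proof}

\begin{proposition}\label{prop_expand}
Suppose that $\alpha<\beta$.
There is $K>0$, depending only on $\tau$ and the distribution of $W$, for which the following holds.
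Let $\varepsilon=(\beta-\alpha)\exp(-K)/(2\alpha)$ and
\[
M_+ = t(S) \sum_{k=1}^d \frac{\pi_k(S)}{k} S^{-1}\Pi_k.
\]
Then $S_+=(I_d+\varepsilon M_+)S(I_d+\varepsilon M_+)$ is positive definite and, for every $\Sigma$,
\[
\E L(\Sigma,S_+) \leq \E L(\Sigma,S) - \frac{(\beta-\alpha)^2}{4\alpha} \exp(-K) \, t(\Sigma).
\]
\end{proposition}
\begin{proof}
By orthogonal equivariance, we may assume that $\Sigma$ is diagonal with decreasing entries.
Let $\gamma=1/2-\tau>0$ and
\[
\E_B[\,\cdot\,] = \E [ 1\{B^{-1}I_d \preceq W \preceq BI_d\} D(W)^{\tau} \,\cdot\, ], \quad \beta_B=\E_B[W_{11}^{\gamma}].
\]
Since $\beta_B \to \beta$ as $B \to \infty$, we can fix $B$ and $\eta$ such that $\beta_B-\eta\alpha \geq (\alpha+\beta)/2$.
Take $K$ from Lemma \ref{lem_block}.

The weight in $\E_B$ depends only on the eigenvalues of $W$.
Hence $\E_B[(v^{\top}Wv)^{\gamma}]=\beta_B$ for every unit vector $v$.
By Hadamard's inequality, $Y_k^{\gamma} \leq \prod_{i \leq k}W_{ii}^{\gamma/k} \leq k^{-1}\sum_{i \leq k}W_{ii}^{\gamma}$, so that $\E_B[Y_k^{\gamma}] \leq \beta_B$.
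With $\theta=\gamma/(1-\tau) \in (0,1)$, we have the identity
\[
(v^{\top}Wv)^{\gamma} = \left( (v^{\top}Wv)^{1-\tau}Y_k^{-1/2} \right)^{\theta} \left( Y_k^{\gamma} \right)^{1-\theta}.
\]
Thus H\"older's inequality gives, for every $v$ and $k$,
\begin{align}
\E_B [ (v^{\top}Wv)^{1-\tau}Y_k^{-1/2} ] \geq \beta_B. \label{holder}
\end{align}

The quantity $\tr(M_+ST)=t(S)\sum_k\pi_k(S)\tr(\Pi_kT)/k$ is nonnegative.
We restrict its expectation to the event in the definition of $\E_B$ and use Lemma \ref{lem_block}, \eqref{mixture} and \eqref{holder}:
\begin{align*}
\E \tr(M_+ST) &\geq t(\Sigma) \sum_{k=1}^d \pi_k(\Sigma) \int \E_B [ (v^{\top}Wv)^{1-\tau}Y_k^{-1/2} ] \, \nu_{\Sigma}({\rm d}v) - \eta \E t(S) \\
&\geq (\beta_B-\eta\alpha) t(\Sigma) \geq \frac{\alpha+\beta}{2} t(\Sigma).
\end{align*}
On the other hand, $\tr(M_+S)=t(S)$.
Since $t(S) \leq \ell_1$, we also have $0 \preceq M_+ \preceq \exp(K)I_d$, and hence $\tr(M_+^2S) \leq \exp(K)t(S)$.
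By Lemma \ref{lem_perturb}, the risk difference is at most $(-\varepsilon(\beta-\alpha)+\varepsilon^2\alpha\exp(K))t(\Sigma)$, which is the stated quantity.
\end{proof}

Rescaling $S$ can produce $\alpha(\tau)=\beta(\tau)$ at any one value of $\tau$.
The next result shows that no estimator achieves this at all values.

\begin{proposition}\label{prop_neq}
There is $\tau \in [0,1/2)$ such that $\alpha(\tau) \neq \beta(\tau)$.
\end{proposition}
\begin{proof}
Suppose otherwise, and write $D=D(W)$ and $Q=W_{11}/D$.
Then
\[
\E[DQ \cdot Q^{-\tau}] = \E[(DQ)^{1/2} \cdot Q^{-\tau}], \quad 0 \leq \tau<1/2.
\]
The two sides are the Laplace transforms of the finite measures obtained by weighting the distribution of $\log Q$ by $DQ$ and by $(DQ)^{1/2}$.
They are finite and agree on an interval, so the measures are equal.
Consequently,
\[
\psi(s) := \E[DQ^s] = \E[D^{1/2}Q^{s-1/2}]
\]
for every real $s$, where both sides may be infinite.

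By \eqref{sphere} and orthogonal invariance, the conditional expectation of $Q^{-d/2}$ given the eigenvalues of $W$ is one.
Applying this to each of the two expressions for $\psi$, we find
\[
\psi(-d/2) = \E D = \psi(0), \quad \psi(1/2-d/2) = \E D^{1/2} = \psi(1/2).
\]
In particular, $\psi$ is finite on $[-d/2,1/2]$.
Since $W$ is orthogonally invariant and is not a multiple of $I_d$, the variable $Q$ is not almost surely constant.
Hence $\log\psi$ is strictly convex on this interval, and $\log\psi(s)-\log\psi(s-d/2)$ is strictly increasing in $s \in [0,1/2]$.
However, it vanishes at both endpoints, which is a contradiction.
\end{proof}

We now obtain the main result.
The restriction on $n$ only ensures that affine equivariant predictive densities exist.

\begin{theorem}\label{th_main}
Let \eqref{model} be an elliptical family with finite second moments, with $d \geq 2$ and $n>d$ (or $n \geq d$ if the mean is known).
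Then every affine equivariant predictive density is inadmissible under the squared $L^2$ Wasserstein loss.
Specifically, there is a plug-in density whose risk is strictly smaller at every parameter value.
\end{theorem}
\begin{proof}
If the risk is infinite, any fixed member of the family does better.
Otherwise, let $\hat{\mu}$ and $S$ be as in Proposition \ref{prop_reduce} and take $\tau$ from Proposition \ref{prop_neq}.
According to the sign of $\alpha-\beta$, Proposition \ref{prop_contract} or \ref{prop_expand} gives an estimator $S_{\pm}$ with $\E L(\Sigma,S_{\pm})<\E L(\Sigma,S)$ for every $\Sigma$.
By Lemma \ref{lem_gelbrich}, $p(y \mid \hat{\mu},S_{\pm})$ has the required property.
\end{proof}

The density $p(y \mid \hat{\mu},S_{\pm})$ is still equivariant under translations, rotations and scalar multiplications.
Thus the improvement involves no preferred origin, direction or scale.

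The theorem fails for $d=1$.
Let
\[
c_k = \frac{\E \sqrt{\chi_k^2}}{k} = \frac{1}{\sqrt{2}} \frac{\Gamma((k+1)/2)}{\Gamma((k+2)/2)}.
\]
For a sample from ${\rm N}(0,\sigma^2)$, the best equivariant estimator $c_n(\sum_ix_i^2)^{1/2}$ of $\sigma$ is admissible under quadratic loss \citep{Brown}.
By Lemma \ref{lem_gelbrich}, the corresponding plug-in density is admissible as well.

We close this section with the normal model, where the improvement can be written in closed form.
Let $S=\sum_i(x_i-\bar{x})(x_i-\bar{x})^{\top}$ and $m=n-1$, or $S=\sum_ix_ix_i^{\top}$ and $m=n$ if the mean is known.
Then \eqref{pivot} holds with $W \sim {\rm Wishart}_d(m,I_d)$.
Put
\[
b_1 = \sqrt{d} \, c_{md}, \quad b_2 = \left( \frac{(m-d+1)(m-d+3)}{(m-d-1)^2} \cdot \frac{m!}{(m-d)!} \right)^{-1/(2d)},
\]
with $b_2=0$ if $m<d+2$, and let $b=\max\{b_1,b_2\}$.
The estimator below has the form introduced by \cite{Haff} for invariant losses.

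\begin{theorem}\label{th_normal}
In the normal model with $m \geq d \geq 2$, we have $b>c_m$.
If $a>c_m$, then $c_m^2S$ dominates $a^2S$ under the loss $L$.
If $0<a<b$, then, for every $\Sigma$,
\[
\E L \left( \Sigma, a^2S+(b^2-a^2)H(S)I_d \right) \leq \E L(\Sigma,a^2S) - d(b-a)^2 \E H(S).
\]
The same comparisons hold under the Wasserstein loss for the normal plug-in densities centered at $\bar{x}$ (or at the known mean).
\end{theorem}
\begin{proof}
The variable $\chi^2_{md}/d$ is an average of $d$ independent $\chi^2_m$ variables, so $b_1>c_m$ by Jensen's inequality.
The risk of $a^2S$ is $(1+ma^2)\tr\Sigma-2a\E\tr(ST)$.
Inequality \eqref{upper} holds regardless of the sign of $\alpha-\beta$, and for $\tau=0$ it reads $\E\tr(ST) \leq mc_m\tr\Sigma$.
Hence the risk is strictly increasing in $a \geq c_m$.

Now let $a<b$.
The loss is smooth on positive definite matrices.
Lemma \ref{lem_perturb} with $G=sS^{-1}/2$ and $s \downarrow 0$ shows that its derivative at $S$ in the direction $I_d$ is at most
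\[
d-\tr T \leq d-d(\det T)^{1/d} = d-d \, (D(\Sigma)/D(S))^{1/2}.
\]
We apply this along the path $S_s=a^2S+(s-a^2)H(S)I_d$ for $a^2 \leq s \leq b^2$.
The eigenvalues of $S^{-1}S_s$ have arithmetic mean $s$, so $D(S_s) \leq sD(S)=sD(\Sigma)D(W)$.
Integration in $s$ gives
\[
L(\Sigma,S_{b^2})-L(\Sigma,a^2S) \leq dH(S) \left( b^2-a^2-2(b-a)D(W)^{-1/2} \right).
\]
It therefore suffices to prove $\E[H(S)D(W)^{-1/2}] \geq b_j\E H(S)$ for $j=1,2$.

For $j=1$, this follows because $D(W) \leq \tr W/d$ and $\tr W \sim \chi^2_{md}$ is independent of $H(S)/\tr W$.
For $j=2$ and $m \geq d+2$, take $\Sigma$ diagonal.
Then $H(\Sigma)/H(S)$ is a convex combination, with nonrandom weights, of the variables $(W^{-1})_{ii} \sim 1/\chi^2_{m-d+1}$.
By Jensen's inequality,
\begin{align}
\E H(S) \geq (m-d-1)H(\Sigma), \quad \E H(S)^2 \leq (m-d+1)(m-d+3)H(\Sigma)^2. \label{wishart}
\end{align}
Since $\E\det W=m!/(m-d)!$, Lemma \ref{lem_tilt} gives $\E[H(S)\log D(W)^{-1/2}] \geq \E H(S) \cdot \log b_2$.
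Jensen's inequality under the measure with density $H(S)/\E H(S)$ completes the case $j=2$.
The last assertion follows from Lemma \ref{lem_gelbrich}.
\end{proof}

Suppose that $d/m \to \delta \in (0,1)$ as $m \to \infty$, and that $a^2 \leq 1/m$.
By \eqref{wishart} and Stirling's formula, the risk reduction in Theorem \ref{th_normal} is at least
\[
(1+o(1)) \, (1-\delta) \left( \exp(1/2)(1-\delta)^{(1-\delta)/(2\delta)}-1 \right)^2 dH(\Sigma),
\]
where the constant is positive.
The risk of $a^2S$ is at most $2\tr\Sigma$.
Thus a fixed fraction of it is removed whenever the condition number of $\Sigma$ stays bounded.

\section{General location-scatter family}
We now drop the assumption of spherical symmetry.
Lemma \ref{lem_gelbrich} then gives only a lower bound on the loss, and we use Lemma \ref{lem_evi} instead.
The entropy of \eqref{model} is $h(f)+\frac{1}{2}\log\det\Sigma$ for every $f$.
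Hence a plug-in density that underestimates the determinant can be improved by adding normal noise.
The variance of the noise must be chosen from the data, so we need the underestimation to persist after weighting by this variance.

Let $\bar{S}=(n-1)^{-1}\sum_i(x_i-\bar{x})(x_i-\bar{x})^{\top}$.
We say that a distribution with mean $\mu$ and covariance $\Sigma$ has kurtosis at most $\kappa$ if
\[
\E(v^{\top}(x-\mu))^4 \leq \kappa(v^{\top}\Sigma v)^2 \quad \text{for all } v \in \mathbb{R}^d.
\]

\begin{proposition}\label{prop_det}
There is an absolute constant $C \geq 4$ with the following property.
Let $x^n$ be an independent sample from any distribution with nonsingular covariance $\Sigma$ and kurtosis at most $\kappa$.
If $d^2 \geq C\kappa$ and $n \geq C\kappa d$, then
\[
\E H(\bar{S}) \geq \frac{H(\Sigma)}{4}, \quad \E [ H(\bar{S})\log\det(\Sigma^{-1}\bar{S}) ] \leq -\frac{d(d-1)}{4(n-1)} \E H(\bar{S}).
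\]
\end{proposition}
\begin{proof}
Let $z_i \in \mathbb{R}^{d+1}$ be the vector $\Sigma^{-1/2}(x_i-\mu)$ with the entry $1$ appended, and let $V=\sum_iz_iz_i^{\top}$.
Then $\E z_iz_i^{\top}=I_{d+1}$.
Since $\kappa \geq 1$, Minkowski's inequality gives $\E(v^{\top}z_i)^4 \leq 4\kappa\|v\|^4$, and hence
\begin{align}
\E(z_i^{\top}Gz_i)^2 \leq 4\kappa(\tr G)^2 \quad \text{for } G \succeq 0. \label{fourth}
\end{align}
The Cauchy--Binet formula gives the classical identity $\E\det V=n(n-1)\cdots(n-d)$; see \cite{Vaart}.
The Schur complement of the last diagonal entry of $V$ is $(n-1)\Sigma^{-1/2}\bar{S}\Sigma^{-1/2}$.
Therefore,
\begin{align}
\E\det(\Sigma^{-1}\bar{S}) = \prod_{j=0}^{d-1} \left( 1-\frac{j}{n-1} \right) \leq \exp \left( -\frac{d(d-1)}{2(n-1)} \right). \label{det}
\end{align}

Let $\Lambda$ be the block diagonal matrix with blocks $\Sigma^{-1}/\tr\Sigma^{-1}$ and $0$.
Define $\phi(V)=1/\tr(\Lambda V^{-1})$, with $\phi(V)=0$ for singular $V$.
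The same Schur complement shows that
\[
H(\bar{S})=H(\Sigma)\phi(V)/(n-1).
\]
For positive definite $V$, the Cauchy--Schwarz inequality gives
\[
\phi(V)=\min\{\tr(X^{\top}VX) : \tr(\Lambda^{1/2}X)=1\}.
\]
Thus $\phi$ is nondecreasing, is concave on positive definite matrices, and satisfies $\lambda_{\min}(V) \leq \phi(V) \leq \tr(\Lambda V)$.
Its gradient $\nabla\phi(V)=\phi(V)^2V^{-1}\Lambda V^{-1}$ has trace at most $\phi(V)/\lambda_{\min}(V)$.

Let $\omega$ be the probability that a sum of $n-3$ of the matrices $z_iz_i^{\top}$ has an eigenvalue below $n/2$.
Put $y=n/\kappa \geq Cd$.
For large $C$, Lemma \ref{lem_oliveira} gives $\omega \leq 2\exp(-c_0y/8)$.
Since $\kappa \leq d^2 \leq y^2$, we have $n \leq y^3$, so $n^2\omega \leq 1$ for large $C$.
In particular, $\E\phi(V) \geq (1-\omega)n/2 \geq n/4$, which proves the first assertion.

We next bound the variance of $\phi(V)$.
Let $V'=V-z_nz_n^{\top}$ and $\mathcal{A}=\{\lambda_{\min}(V') \geq n/2\}$.
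On $\mathcal{A}$, concavity gives
\[
0 \leq \phi(V)-\phi(V') \leq z_n^{\top}\nabla\phi(V')z_n, \quad \tr\nabla\phi(V') \leq 2\tr(\Lambda V')/n.
\]
By \eqref{fourth}, $\E(\tr\Lambda V')^2 \leq n^2+4\kappa n \leq 2n^2$.
Conditioning on $V'$ and using \eqref{fourth} again, we obtain
\[
\E[(\phi(V)-\phi(V'))^21_{\mathcal{A}}] \leq 32\kappa.
\]
Outside $\mathcal{A}$, we use $0 \leq \phi(V)-\phi(V') \leq \sum_iz_i^{\top}\Lambda z_i$.
For each pair $(i,j)$, fix $n-3$ indices different from $i$, $j$ and $n$.
On $\mathcal{A}^c$, the sum over these indices has an eigenvalue below $n/2$, and this event is independent of $(z_i,z_j)$.
Hence
\[
\E[(\phi(V)-\phi(V'))^21_{\mathcal{A}^c}] \leq \omega \sum_{i,j}\E[(z_i^{\top}\Lambda z_i)(z_j^{\top}\Lambda z_j)] \leq 4\kappa n^2\omega \leq 4\kappa.
\]
The Efron--Stein inequality \citep{ES} yields
\[
{\rm Var}\,\phi(V) \leq n\E(\phi(V)-\phi(V'))^2 \leq 36\kappa n.
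\]
Therefore, for large $C$,
\[
\log \frac{\E H(\bar{S})^2}{(\E H(\bar{S}))^2} \leq \frac{576\kappa}{n} \leq \frac{d(d-1)}{4(n-1)}.
\]
The second assertion now follows from Lemma \ref{lem_tilt} and \eqref{det}.
\end{proof}

\begin{theorem}\label{th_general}
Suppose that $f$ has kurtosis at most $\kappa$ and that $J(f) \preceq J_0I_d$ for some $J_0<\infty$.
Assume that $d^2 \geq C\kappa$ and $n \geq C\kappa d$, and let $\hat{p}_c=p(y \mid \bar{x},c\bar{S})$.
Then $\hat{p}_c$ is inadmissible under the squared $L^2$ Wasserstein loss for every $c>0$.
If $c>1$, it is dominated by $\hat{p}_1$.
If $c \leq 1$, it is dominated by
\[
\tilde{p}_c = \hat{p}_c * {\rm N}_d(0,\varepsilon cH(\bar{S})I_d), \quad \varepsilon=\frac{d-1}{8(n-1)J_0},
\]
and, for every $(\mu,\Sigma)$,
\[
R((\mu,\Sigma),\tilde{p}_c) \leq R((\mu,\Sigma),\hat{p}_c) - \frac{c}{512J_0} \left( \frac{d-1}{n-1} \right)^2 dH(\Sigma).
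\]
\end{theorem}
\begin{proof}
The loss of $\hat{p}_c$ is $\|\bar{x}-\mu\|^2+\tr\Sigma+c\tr\bar{S}-2\sqrt{c}\,F$, where $F$ is the maximum of $\E X^{\top}Y$ over couplings of $p(\cdot \mid 0,\Sigma)$ and $p(\cdot \mid 0,\bar{S})$.
Since $2F \leq \tr\Sigma+\tr\bar{S}$, we have $\E F \leq \tr\Sigma=\E\tr\bar{S}$.
Thus the risk is strictly increasing in $c \geq 1$.

Let $c \leq 1$.
The entropy of $f$ is finite because its covariance and Fisher information are finite.
We have
\[
h(\hat{p}_c)-h(p(\cdot \mid \mu,\Sigma)) \leq \frac{1}{2}\log\det(\Sigma^{-1}\bar{S}), \quad \tr J(\hat{p}_c) \leq \frac{dJ_0}{cH(\bar{S})}.
\]
By Lemma \ref{lem_evi}, the loss of $\tilde{p}_c$ minus that of $\hat{p}_c$ is at most
\begin{align}
\frac{\varepsilon c}{2} H(\bar{S}) \left( \log\det(\Sigma^{-1}\bar{S})+\varepsilon dJ_0 \right). \label{pointwise}
\end{align}
By Proposition \ref{prop_det}, its expectation is at most
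\[
-\frac{1}{2}\varepsilon^2cdJ_0\E H(\bar{S}) \leq -\frac{1}{8}\varepsilon^2cdJ_0H(\Sigma),
\]
which is the stated bound.
\end{proof}

For the loss \eqref{bures} itself, the shape need not be known, and no density is needed.

\begin{corollary}
If $d^2 \geq C\kappa$, $n \geq C\kappa d$ and $0<c \leq 1$, then
\[
c \left( \bar{S}+\frac{d-1}{8(n-1)}H(\bar{S})I_d \right)
\]
has strictly smaller risk than $c\bar{S}$ under the loss $L$, for every distribution with nonsingular covariance and kurtosis at most $\kappa$.
\end{corollary}
\begin{proof}
The estimators coincide when $\bar{S}$ is singular.
Otherwise, Lemma \ref{lem_evi} for ${\rm N}_d(0,\Sigma)$ and ${\rm N}_d(0,c\bar{S})$ bounds the difference of their losses by \eqref{pointwise} with $J_0=1$.
Its expectation is negative by Proposition \ref{prop_det}.
\end{proof}

\section{Conclusion}
Under the squared $L^2$ Wasserstein loss, affine equivariance and admissibility are incompatible for predictive densities in elliptical families with finite second moments and $d \geq 2$.
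The proof uses only the multiplicative structure \eqref{pivot} and the orthogonal invariance of the error.
For non-elliptical families with finite Fisher information, we obtained inadmissibility for multiples of the sample covariance matrix, under conditions relating the dimension and the sample size to the kurtosis.

Several questions remain open.
We have not shown that the improved densities are Bayes or admissible, and the gain guaranteed by Proposition \ref{prop_expand} may be very small.
The singular equivariant predictive distributions that arise when the sample size is below the dimension are not covered.
Finally, we do not know whether Theorem \ref{th_main} extends to every non-elliptical shape, or to the $L^p$ Wasserstein loss with $p \neq 2$.

\end{document}
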